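# Collapsing Breakpoints in the Ridge Function Algorithm for Deterministic Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ridge function algorithm of Klabjan and Adelman converges provided that the breakpoints of its hat functions stay apart along a subsequence. We determine how far this result can be improved. First, with exact separation the proviso holds only if some iterate is already feasible to the infinite dimensional primal program. Second, the proviso cannot be dropped. In dimension one, for a fixed initial grid and an open set of twice continuously differentiable costs, every run with basic optimal solutions and sufficiently accurate separation stalls far below the optimal value. Third, suppose that iteration $t$ admits only hat functions of width at least $h_t$, where $h_t$ decreases to zero. In dimension $q$, all runs on all instances then converge in value if and only if $\limsup_t t\,h_t^q=\infty$.

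## 1 Introduction

The linear programming approach to approximate dynamic programming restricts the value function to the span of finitely many basis functions, see Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003). The quality of the resulting bound depends on the basis, so one would like the linear program itself to indicate which function to add next.

Klabjan and Adelman (2007) give such a method for deterministic semi-Markov decision processes under the average cost criterion. Each iteration solves a restricted primal program and adds a ridge hat function whose flow balance constraint is most violated. Their Theorem 7 proves convergence under a hypothesis on the run: the three breakpoints of the added hats must have distinct limits along a subsequence. They do not determine when this hypothesis holds or whether it is needed. Their implementation, Adelman and Klabjan (2012), uses heuristic separation and keeps breakpoints apart by a distance parameter.

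In this paper we settle both questions and find the critical rate at which breakpoints may be allowed to merge. The *width* of a hat is the smaller of the two gaps between its breakpoints, and $q$ is the dimension of the state space.

1. On every instance, only $O(h^{-q})$ iterations can add a hat of width at least $h$ that captures a fixed fraction of a positive maximum violation. With exact separation, the hypothesis of Theorem 7 therefore forces exact flow balance after finitely many iterations.

2. Without the hypothesis, convergence can fail, and the failure survives perturbation of the cost. For $q=1$ and a fixed initial grid, we give an open set of costs, including polynomials, on which the bound stays below 1 while the optimal value exceeds a prescribed number. This happens in every run with basic optimal solutions and separation tolerance at most $1/80$, however ties are broken.

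3. If widths are kept above a nonincreasing sequence $h_t\to0$, convergence in value is guaranteed exactly when $\limsup_t t\,h_t^q=\infty$.

Other convergent schemes avoid the separation problem. Hernández-Lerma and Lasserre (1998) use dense families fixed in advance, and Pakiman *et al.* (2025) sample basis functions at random for discounted problems. Fathi and Lee (2026) generate basis functions with the Bellman operator. We know of no earlier counterexample or spacing threshold for the hat function rule.

Several of our tools have precedents. Packing arguments are a standard way to count the iterations of cutting plane methods, see Kelley (1960) and Mutapcic and Boyd (2009). Representing smooth functions as mixtures of half-space indicators is familiar from Barron (1993). The test measures in Section 5 are localized versions of the ridgelets of Candès (1999).

The main idea of the first result is to carry out the packing argument in the norm defined by the separation problem itself. The size of the violation then cancels, and the count does not depend on the instance. The counterexamples use the fact that separation measures how much flow is misplaced, and not how far. We route all the flow through a region that supplies large violations over ever shorter distances. A smaller violation elsewhere, which causes the gap, is never selected.

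Section 2 recalls the algorithm. Section 3 proves that breakpoints collapse, Section 4 gives the open set of counterexamples, and Section 5 establishes the threshold. Two analytic lemmas are proved in the appendices.

## 2 Overview of the Ridge Function Algorithm

We refer to Klabjan and Adelman (2007) as KA and use the numbering of their July 2006 manuscript.

### 2.1 Formulation

An *instance* is a deterministic semi-Markov decision process satisfying Assumptions B1–B10 of KA. In particular, the state space $X\subset\mathbb R^q$ is compact, convex and full-dimensional, and the set $K$ of state-action pairs is compact. The transition map $s$ and the time $\tau\ge0$ are continuous, the cost $c\ge0$ is lower semi-continuous, and $c+\tau\ge1$.

All our examples have

$$K=X\times X,\qquad s(x,a)=a,\qquad \tau=1, \tag{1}$$

and a continuous nonnegative cost. Such data satisfy B1–B10.

For a signed measure $\nu$ we write $\nu(u)=\int u\,d\nu$. The *imbalance* of a finite measure $\mu$ on $K$ is the signed measure $\nu_\mu$ on $X$ given by

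$$\nu_\mu(u)=\int_K\big(u(x)-u(s(x,a))\big)\,d\mu .$$

Its total mass is zero. The primal program (P) is

$$\rho^*=\min\Big\{\int c\,d\mu:\ \int\tau\,d\mu=1,\ \nu_\mu=0,\ \mu\ge0\Big\}.$$

Fix $\Omega>0$ such that $|rx|\le\Omega$ whenever $x\in X$ and $\|r\|_\infty\le1$. A *hat* is a function $H(x)=H_b(rx)$ with

$$\|r\|_\infty\le1,\qquad -\Omega-1\le b_1<b_2<b_3\le\Omega+1,\qquad |b_2|\le\Omega .$$

Here $H_b$ equals 1 at $b_2$, vanishes outside $(b_1,b_3)$, and is linear on $[b_1,b_2]$ and $[b_2,b_3]$. Its width is $\min\{b_2-b_1,b_3-b_2\}$.

A *basis* consists of finitely many ridge vectors $r$, each with a finite breakpoint set $B_r$ such that $\min B_r<-\Omega$ and $\max B_r>\Omega$. It defines the space $V$ of functions $\sum_r f_r(rx)$, where $f_r$ is continuous, piecewise linear with breakpoints in $B_r$, and zero outside $(\min B_r,\max B_r)$. The restricted program (PW) is

$$\rho(V)=\min\Big\{\int c\,dz:\ \int\tau\,dz=1,\ \nu_z(u)=0\text{ for }u\in V,\ z\ge0\text{ finitely supported}\Big\}.$$

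By Theorems 1 and 5 of KA, both minima are attained and $\rho(V)\le\rho^*$. A solution of (PW) is *basic* if it is an extreme point of the feasible set.

### 2.2 The Algorithm

Let $G(\nu)=\sup_H|\nu(H)|$, where $H$ ranges over all hats. Given an initial basis and nonnegative tolerances $\delta_t,\epsilon_t\to0$, iteration $t=0,1,\dots$ proceeds as follows.

1. Let $V_t$ be the current space and $\rho_t=\rho(V_t)$. Choose $z_t$ feasible to (PW) with cost at most $\rho_t+\delta_t(1+\rho_t)$. Put $\nu_t=\nu_{z_t}$ and $G_t=G(\nu_t)$.
2. Choose a finite nonempty set of hats, each with $|\nu_t(H)|\ge G_t-\epsilon_t$.
3. Add their ridge vectors and breakpoints to the basis, supplying outer breakpoints for new ridge vectors as needed.

This is Algorithm 2 of KA, with the inner row generation routine replaced by its guarantee from their Proposition 4.

A *run* is any sequence of such choices. It is *exact* if every $z_t$ is optimal and every chosen hat attains the supremum. Exact runs are admissible for all tolerances. The inner routine of KA can return any given optimal solution of (PW) when started from its support, so our exact runs are also runs of the original algorithm.

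## 3 Collapse of Breakpoints

For a finite signed measure $\nu$ on $X$ of total mass zero, define

$$D(\nu)=\sup_{\ell\text{ affine}}|\nu\{\ell>0\}| .$$

If $f$ is absolutely continuous and $\ell$ is affine, then $\nu(f\circ\ell)=\int f'(y)\,\nu\{\ell>y\}\,dy$. Hence

$$|\nu(f\circ\ell)|\le\|f'\|_1\,D(\nu). \tag{2}$$

We also have

$$\tfrac12G(\nu)\le D(\nu)\le2G(\nu). \tag{3}$$

The first inequality follows from (2). For the second, let $-\Omega\le b<\Omega$. As $\epsilon\downarrow0$, the sum of the hats on $(b,b+\epsilon,\Omega)$ and $(b,\Omega,\Omega+1)$ converges boundedly on $[-\Omega,\Omega]$ to the indicator of $(b,\Omega]$.

By (3) and the Cramér–Wold theorem, $G(\nu)=0$ implies $\nu=0$.

Let $\phi(y)=\min\{1,\max\{0,y\}\}$. A *ramp* is a function $\phi\circ\ell$ with $\ell$ affine. We equip the affine functions with the norm $\|\ell\|_X=\max_X|\ell|$. The next lemma, proved in Appendix A, compares nearby ramps in terms of $D(\nu)$ rather than the total variation of $\nu$.

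**Lemma 1.** For every $\xi>0$ there is $\eta\in(0,1]$ with the following property. If $1\le\lambda\le1+\eta$ and $\|\ell'-\lambda\ell\|_X\le\eta$, then every finite signed measure $\nu$ on $X$ of total mass zero satisfies

$$|\nu(\phi\circ\ell')-\nu(\phi\circ\ell)|\le\xi D(\nu).$$

**Theorem 1.** For every $\theta\in(0,1]$ there is a constant $C$, depending only on $X$ and $\theta$, such that the following holds for any rule of choosing hats in step 2. For each $h\in(0,1]$, at most $Ch^{-q}$ iterations $t$ add a hat $H$ of width at least $h$ with

$$|\nu_t(H)|\ge\theta G_t>0 .$$

*Proof.* Take $\eta$ from Lemma 1 with $\xi=\theta/20$. We first cover the ramps $\phi\circ\ell'$ with $\ell'(x)=(rx-b)/w$, $\|r\|_\infty\le1$ and $w\ge h$. If such a ramp is not constant on $X$, then $\ell'$ takes a value in $(0,1)$ on $X$. Therefore

$$\|\ell'\|_X\le R:=1+\sqrt q\,\operatorname{diam}(X)/h .$$

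The affine functions form a space of dimension $q+1$. Let $\mathcal N_0$ be a finite $\eta$-net of its unit ball that contains 0. For each $j\ge0$ with $(1+\eta)^j\le R$, take an $\eta/2$-net of the sphere of radius $(1+\eta)^j$. Comparing volumes, it can be chosen with at most $C(q,\eta)(1+\eta)^{jq}$ elements. The union $\mathcal N$ of all these nets, including $\mathcal N_0$, has $O(h^{-q})$ elements.

By Lemma 1, each of our ramps can be assigned a label $\ell\in\mathcal N$ such that

$$|\nu(\phi\circ\ell')-\nu(\phi\circ\ell)|\le\xi D(\nu)\quad\text{for every }\nu\text{ of total mass zero.} \tag{4}$$

Constant ramps receive the label 0. In the same way, any ramp with $\|\ell'\|_X\le1$ receives a label in $\mathcal N_0$.

Consider an iteration $t$ counted in the theorem, with hat $H=H_b(r\,\cdot)$. Write $H=R_1-R_2$, where the ramp $R_i$ rises as $rx$ goes from $b_i$ to $b_{i+1}$. Let $R_0$ be the ramp that rises from $\min B_r$ to $\max B_r$, with $B_r$ taken after step 3. It has a label in $\mathcal N_0$.

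Both $R_1-R_0$ and $R_2-R_0$ belong to $V_{t+1}$. One of them, denoted by $v_t$, satisfies

$$|\nu_t(v_t)|\ge\theta G_t/2\ge\theta D(\nu_t)/4>0 .$$

Assign to $t$ the ordered pair of labels of the two ramps in $v_t$.

Suppose that counted iterations $t'<t$ have the same pair. Since $v_{t'}\in V_t$, we have $\nu_t(v_{t'})=0$. Four applications of (4) give

$$\theta D(\nu_t)/4\le|\nu_t(v_t-v_{t'})|\le4\xi D(\nu_t)=\theta D(\nu_t)/5,$$

a contradiction. Thus at most $|\mathcal N||\mathcal N_0|$ iterations are counted. □

**Corollary 1.** Suppose that a run satisfies the hypothesis of Theorem 7 of KA, that is, hats added at iterations $t_1<t_2<\cdots$ have breakpoints converging to three distinct limits.

1. For all large $k$ we have $G_{t_k}\le2\epsilon_{t_k}$.
2. If the chosen hats attain $G_t$, then $z_{t_k}$ is feasible to (P) for all large $k$.
3. If the run is exact, then it reaches an optimal solution of (P) after finitely many iterations, and the instance has an optimal cycle.

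*Proof.* The widths of these hats are bounded away from zero. If $G_t>2\epsilon_t$, every chosen hat has $|\nu_t(H)|\ge G_t/2>0$. Theorem 1 with $\theta=1/2$ gives the first statement. With $\theta=1$ it gives $G_{t_k}=0$ for large $k$, which is the second.

In an exact run, $z_{t_k}$ also has cost $\rho_{t_k}\le\rho^*$, so it is optimal to (P). It is a circulation on a finite directed graph and hence a nonnegative combination of cycles. One of these has average cost $\rho^*$. □

On an instance without an optimal cycle, the hypothesis therefore fails in every exact run. Adelman and Klabjan (2005) show that cycles need not be optimal even in generalized joint replenishment.

## 4 An Open Set of Instances Without Convergence

Corollary 1 leaves open the possibility that the algorithm always converges even though its breakpoints collapse. We now rule this out.

**Theorem 2.** Let $N=1000$ and $X=[0,N]$, and assume (1). Let the initial basis have the single ridge vector $r=1$, with the integers of $X$ as its inner breakpoints. For every $M\ge1$ there is a nonempty open set $\mathcal U\subset C^2(K)$ of positive costs such that, for every $c\in\mathcal U$,

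1. $\rho^*>M$;
2. $\rho_t<1$ for all $t$, in every run in which each $z_t$ is a basic optimal solution and each $\epsilon_t\le1/80$.

In particular, $\mathcal U$ contains polynomials.

Every space $V$ obtained by enlarging this basis is the space of all continuous piecewise linear functions on $X$ with a certain finite set of *knots*. The knots are the points $b/r\in X$ with $r\ne0$ and $b\in B_r$, and they include the integers. Indeed, $V$ contains the affine functions, and for each such $b$ it contains the tent function on $(\min B_r,b,\max B_r)$.

### 4.1 The Costs

Define four *blocks*, indexed modulo 4:

$$E_0=\{0\},\qquad E_1=J=[3,4],\qquad E_2=\{N\},\qquad E_3=I=[N-5,N-3].$$

Let $\hat E_i$ be the set of points of $X$ within distance 1 of $E_i$. These four intervals are disjoint. Put

$$W=\bigcup_i E_i\times E_{i+1},\qquad \hat W=\bigcup_i\hat E_i\times\hat E_{i+1}.$$

The cheap transitions will follow the route $0\to J\to N\to I\to0$. The costs of arriving at and departing from $J$ and $I$ are

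$$f_J^+=c(0,\cdot),\qquad f_J^-=c(\cdot,N),\qquad f_I^+=c(N,\cdot),\qquad f_I^-=c(\cdot,0).$$

For $E\in\{J,I\}$, the *block problem* is

$$m_E=\min\{\mu^+(f_E^+)+\mu^-(f_E^-)\},$$

taken over probability measures $\mu^+,\mu^-$ on $E$ that agree on $V$. For such a pair we write $\nu_E=\mu^--\mu^+$.

We first design the block $I$. Let $m=N-4$ and

$$P^+=\{m-\tfrac34,\ m+\tfrac12\},\qquad P^-=\{m-\tfrac12,\ m+\tfrac34\},\qquad g^\pm(y)=\tfrac12+M'\prod_{p\in P^\pm}(y-p)^2 .$$

Choose $M'$ so large that $g^++g^->4M+1$ on $I$.

Suppose that the only knots in $I$ are $m-1$, $m$ and $m+1$. Testing against the nodal functions at $m\pm1$ shows that exactly one feasible pair is supported on $(P^+,P^-)$, namely

$$\mu^+=0.4\,\delta_{m-3/4}+0.6\,\delta_{m+1/2},\qquad \mu^-=0.6\,\delta_{m-1/2}+0.4\,\delta_{m+3/4}. \tag{5}$$

It is therefore the unique optimal pair for the costs $g^\pm$.

By weak compactness, optimal pairs converge weakly to (5) as $f_I^\pm\to g^\pm$ uniformly. Fix $\epsilon_*\in(0,1/2)$ with the following property. Whenever $|f_I^\pm-g^\pm|<\epsilon_*$ on $I$, every optimal pair places, within distance $0.1$ of each atom in (5), at least the weight of that atom less $0.05$.

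For such a pair, an interval that meets both neighborhoods of $P^+$ contains the neighborhood of $m-1/2$, so its $\mu^-$-mass is at least $0.55$. Any other interval has $\mu^+$-mass at most $0.65$. The same holds with the signs exchanged. Since the superlevel sets of a hat are intervals,

$$|\nu_I(H)|\le0.65\quad\text{for every hat }H. \tag{6}$$

Fix $F>2+\max_I(g^++g^-)$. On the closure of $\hat E_i\setminus E_i$, an *outward* derivative is one taken in the direction away from $E_i$. Let $\beta_1=7/8$ and $\beta_i=0$ for $i\ne1$. We define $\mathcal U$ as the set of positive $c\in C^2(K)$ satisfying the following conditions.

**C1.** On $J$ we have $-2<(f_J^+)''<-1$. The function $\gamma=f_J^++f_J^-$ satisfies $0<\gamma''<1$ on $J$, $\gamma'(3)<0<\gamma'(4)$, and $\min_J\gamma<2$.

**C2.** On $I$ we have $|f_I^\pm-g^\pm|<\epsilon_*$.

**C3.** On $\hat E_i\times\hat E_{i+1}$, wherever they are defined, the outward derivative of $c$ in $x$ exceeds $\beta_i$ and the outward derivative in $a$ exceeds $-\beta_{i+1}$.

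**C4.** We have $c<F$ on $W$ and $c>6F$ on the closure of $K\setminus\hat W$.

These are strict inequalities on compact sets, so $\mathcal U$ is open. To see that it is nonempty, take

$$f_J^+(y)=1-\tfrac34(y-\tfrac72)^2,\qquad f_J^-(y)=\tfrac12+(y-\tfrac72)^2,\qquad f_I^\pm=g^\pm,$$

and assign arrival and departure cost 0 to the blocks $E_0$ and $E_2$. Then C1 and C2 hold. The outward derivatives at the ends of $J$ are $-3/4$ and $1$, and those at the ends of $I$ are positive.

We can therefore extend each arrival and departure cost smoothly to $\hat E_i$ so that it is positive off $\{0,N\}$, obeys the derivative bound in C3, and exceeds $6F$ at the endpoints of $\hat E_i$ other than 0 and $N$. On $\hat E_i\times\hat E_{i+1}$ let $c$ be the sum of the departure and arrival costs. A partition of unity extends it smoothly to the rest of $K$ with values above $6F$.

### 4.2 Analysis of the Runs

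*Proof of Theorem 2.* Fix $c\in\mathcal U$. We divide the argument into three claims.

**Claim 1.** For any finite knot set containing the integers, $\rho(V)=(m_J+m_I)/4$. The optimal solutions of (PW) are exactly the measures

$$z=\tfrac14\big(\delta_0\otimes\mu_J^++\mu_J^-\otimes\delta_N+\delta_N\otimes\mu_I^++\mu_I^-\otimes\delta_0\big), \tag{7}$$

where the pairs $\mu_E^\pm$ are finitely supported and optimal for the block problems. For them, $4\nu_z=\nu_J+\nu_I$.

Restrictions of functions in $V$ to different blocks can be chosen independently. Hence the feasible solutions supported on $W$ are exactly the measures (7) with finitely supported feasible pairs. By Carathéodory's theorem the block problems have finitely supported optimal pairs, so the least cost on $W$ is $\rho:=(m_J+m_I)/4<F$. It remains to exclude mass outside $W$.

The minimax theorem gives

$$m_E=\sup_{v\in V}\Big[\min_E(f_E^++v)+\min_E(f_E^--v)\Big]. \tag{8}$$

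The bracket is at most $2F-(\max_Ev-\min_Ev)$, so the supremum is attained. Choose a maximizer $v_E$ with $\min_E(f_E^++v_E)=0$. Then $-f_E^+\le v_E\le f_E^--m_E$, so $|v_E|<F$ on $E$. Define

$$u(0)=0,\qquad u=v_J+\rho\ \text{ on }J,\qquad u(N)=2\rho-m_J,\qquad u=v_I+3\rho-m_J\ \text{ on }I .$$

Substitution on each of the four pieces of $W$ shows that

$$c(x,a)-u(x)+u(a)\ge\rho. \tag{9}$$

Extend $u$ to each $\hat E_i$ with outward slope $\beta_i$, and linearly between these intervals. Then $u\in V$. Since $u(N)=(m_I-m_J)/2\in(-F,F)$, we have $-2F<u<3F$ on $X$.

Inequality (9) holds strictly on $\hat W\setminus W$ by C3, and strictly outside $\hat W$ by C4. Integrating it against a feasible $z$ shows that the cost of $z$ is at least $\rho$, with equality only if $z$ is supported on $W$. This proves Claim 1.

**Claim 2.** If $z$ is a basic optimal solution, then there are consecutive knots $l,l+d$ in $J$ and a point $x=l+\lambda d$ with $1/16<\lambda<15/16$ such that

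$$\nu_J=\delta_x-(1-\lambda)\delta_l-\lambda\delta_{l+d}.$$

Let $\alpha=-f_J^+$, let $\hat\alpha$ be its piecewise linear interpolant at the knots in $J$, and put $e=\hat\alpha-\alpha$. Since $1<\alpha''<2$, the function $e$ is nonnegative and vanishes only at the knots. Every feasible pair agrees on $\hat\alpha$, so its cost is

$$\mu^-(\gamma-e)+\mu^+(e).$$

For each $\mu^-$ there is a unique feasible $\mu^+$ supported on the knots, and it depends linearly on $\mu^-$. Thus a pair is optimal exactly when $\mu^+$ is this measure and $\mu^-$ is supported on the minimizers of $\gamma-e$. Since $z$ is basic, $\mu^-=\delta_x$ for one such minimizer $x$.

Let $x^*$ minimize $\gamma$. By C1 it is interior to $J$, and $\gamma'(x^*)=0$. At $x^*$ the function $e$ has either a positive value or a positive right derivative. Hence $\min(\gamma-e)<\gamma(x^*)$, which gives

$$e(x)>\gamma(x)-\gamma(x^*)\ge0 .$$

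So $x=l+\lambda d$ lies strictly between consecutive knots, and $e'(x)=\gamma'(x)$. Using $0<\gamma''<1$ and $\alpha''<2$, we obtain

$$e'(x)^2=2\int_{x^*}^x\gamma'\gamma''\le2\big(\gamma(x)-\gamma(x^*)\big)<2e(x)\le2\lambda(1-\lambda)d^2 .$$

On the other hand, $e'(l+)\ge d/2$ and $e''>-2$, so $e'(x)\ge(1/2-2\lambda)d$. If $\lambda\le1/16$, these bounds give $9/64<1/8$, which is false. By symmetry $\lambda<15/16$. This proves Claim 2.

**Claim 3.** Suppose that the only knots in $I$ are its three integers and that $z$ is a basic optimal solution. Then $G(\nu_z)=1/4$, while every hat with a knot in $I$ has $|\nu_z(H)|<1/4-1/80$.

The hat on $(l,x,l+d)$ has imbalance $1/4$. A hat with no knot in $I$ is affine on $I$, so $\nu_I(H)=0$ and its imbalance is at most $1/4$.

Now let $H$, viewed as a function on the real line, have knots $a_1<a_2<a_3$, one of them in $I$. The distance between $J$ and $I$ is 991.

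If $a_2$ is at distance at least 400 from $J$, then $H$ has Lipschitz constant at most $1/400$ on $J$. By (6),

$$4|\nu_z(H)|\le\tfrac1{400}+0.65<0.95 .$$

Otherwise $a_2$ lies more than 400 to the left of $I$, and $a_3\in I$. Write $H=R_1-R_2$, where $R_i$ is the ramp rising on $[a_i,a_{i+1}]$. The ramp $R_1$ is constant on $I$, and $|\nu_J(R_1)|<15/16$ by Claim 2 and (2). The ramp $R_2$ has slope at most $1/400$. Therefore

$$4|\nu_z(H)|<\tfrac{15}{16}+\tfrac3{400}<0.95 .$$

This proves Claim 3.

By Claim 3 and induction, a run as in the theorem never adds a knot in $I$. The pair (5) remains feasible, so $m_I<2$ by C2. Also $m_J\le\min_J\gamma<2$. Claim 1 gives $\rho_t<1$ for every $t$.

Finally, take a sufficiently fine set of knots in $I$ and insert the interpolant of $-f_I^+$ in (8). Since $f_I^++f_I^->4M$ on $I$, we get $m_I>4M$. For this space, Claim 1 gives $\rho^*\ge\rho(V)>M$. □

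**Corollary 2.** In every dimension $q$ and for every $M\ge1$, there are an instance with polynomial cost, an initial basis, and an exact run with $\rho_t<1$ for all $t$ and $\rho^*>M$.

*Proof.* Take a polynomial $c\in\mathcal U$ and use the cost $c(x_1,a_1)$ on $X=[0,N]\times[0,1]^{q-1}$ with (1). Use only the first unit vector as ridge vector, and place the one-dimensional basic optimal solutions on the edge $[0,N]\times\{0\}$. Projection onto the first coordinate shows that the values of (P) and (PW) are unchanged.

On this edge, every hat restricts to a constant or a hat-shaped function of $x_1$. The proof of Claim 3 shows that the hat on $(l,x,l+d)$ is still an exact maximizer. Choose it in every iteration. □

## 5 The Spacing Threshold

Since breakpoints do not stay apart on their own, we consider enforcing a minimum width. Fix a sequence

$$\tfrac1{16}\ge h_0\ge h_1\ge\cdots>0,\qquad h_t\to0,$$

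where the bound $1/16$ only fixes the unit of length. In the *spaced algorithm*, step 2 of iteration $t$ admits only hats of width at least $h_t$, and $G_t$ in that step is replaced by the maximum $\tilde G_t$ of $|\nu_t(H)|$ over these hats. The maximum is attained by compactness.

**Theorem 3.** Fix $q\ge1$.

1. If $\limsup_t t\,h_t^q=\infty$, then on every instance of dimension $q$, every run of the spaced algorithm has $\rho_t\to\rho^*$. Moreover, a subsequence of $\{z_t\}$ converges weakly to an optimal solution of (P).
2. If $\limsup_t t\,h_t^q<\infty$, then there are an instance on $[-1,1]^q$ with smooth cost and an exact run of the spaced algorithm, started from the empty basis, such that $\rho^*=1$ and $\rho_t=0$ for all $t$.

The run in the second statement chooses among multiple optimal solutions of (PW), and these solutions need not be basic.

Before the proof we introduce the measures used in that run. Write points of $X=[-1,1]^q$ as $x=(x_1,y)$ and let $S=\{x\in X:|x_1|\le1/2\}$. For $p=(p_1,p')\in\mathbb R^q$, define the *kink*

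$$k_p(x)=\max\{0,\ x_1-p_1-p'y\}.$$

We measure parameters in the norm $\|p\|=\sum_i|p_i|$, and $e_1$ denotes the first unit vector. The following lemma is proved in Appendix B.

**Lemma 2.** There are constants $\Lambda,C_0$ and an even function $\Psi:\mathbb R^q\to\mathbb R$, depending only on $q$, with

$$|\Psi(w)|\le\Psi(0)=1,\qquad|\Psi(w)|\le C_0\|w\|^{-q-1},$$

such that the following holds. For $0<\eta\le1/4$ and $\|p\|\le1/4$ there is a signed measure $\sigma_p$ on $S$ of total variation $\Lambda$ that annihilates affine functions and functions of $y$ alone, and satisfies

$$\sigma_p(k_{\bar p})=\eta\,\Psi\big((p-\bar p)/\eta\big)\quad\text{for every }\bar p\in\mathbb R^q .$$

*Proof of Theorem 3.* We begin with the first statement. Since $c+\tau\ge1$ and the costs of the $z_t$ are bounded, their total masses are bounded by some $T$. Hence $G_t\le T$.

Suppose that $\liminf_t\tilde G_t>0$. Then for some $\theta\in(0,1]$ and $t_0$, every hat chosen at an iteration $t\ge t_0$ satisfies $|\nu_t(H)|\ge\theta G_t>0$. Theorem 1 with $h=h_t$ gives $t-t_0\le Ch_t^{-q}$ for all $t$, contrary to the assumption.

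Thus $\tilde G_t\to0$ along a subsequence, and we may assume that $z_t$ converges weakly to a measure $\mu$ along it. Every fixed hat is eventually admissible, so $G(\nu_\mu)=0$ and $\nu_\mu=0$. Also $\int\tau\,d\mu=1$. Since $\rho_t$ is nondecreasing and $c$ is lower semi-continuous,

$$\rho^*\le\int c\,d\mu\le\lim_t\rho_t\le\rho^* .$$

This proves the first statement.

We turn to the second statement and start by fixing constants. Choose $\kappa\in(0,1/2]$ such that

$$9t(16\kappa h_t)^q<1\quad\text{for all }t, \tag{10}$$

and put $\xi=\kappa/32$.

If points $w^j$ are at distance at least $L$ from each other and from 0, then $O(2^{kq})$ of them have norm at most $2^kL$. Summing over dyadic shells gives

$$\sum_j|\Psi(w^j)|\le\omega:=C_1L^{-q-1}, \tag{11}$$

where $C_1$ depends only on $q$. Choose $L\ge1$ so large that $\omega\le1/2$, $4\Lambda\omega\le\xi\kappa/L$, and $|\Psi(w)|\le\xi$ for $\|w\|\ge L/2$. Then choose an integer $n$ with $2\Lambda/n\le\xi\kappa/L$.

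Next we define the instance. Let $x^j=(3/4+j/(8n))e_1$ for $j=0,\dots,2n$. Let $\pi^o$ be the uniform probability measure on the points with odd index. Let $\pi^e$ give mass $1/(2n)$ to $x^0$ and $x^{2n}$, and mass $1/n$ to the other points with even index. These measures have the same mean, and $D(\pi^e-\pi^o)=1/(2n)$. By (3),

$$|\pi^e(H)-\pi^o(H)|\le1/n\quad\text{for every hat }H. \tag{12}$$

Use (1), with a smooth cost $c\ge0$ whose zero set is exactly the closed set

$$Z=(\operatorname{supp}\pi^e\times S)\cup(S\times\operatorname{supp}\pi^o).$$

No transition in $Z$ leaves an odd point. A balanced measure on $Z$ therefore has no mass on the second piece, and then none on the first. Since (P) is solvable, $\rho^*>0$. We scale $c$ so that $\rho^*=1$.

A hat with $r_1\ne0$ can be written as

$$H=\frac{k_{p^-}-k_{p^0}}{w_-}+\frac{k_{p^+}-k_{p^0}}{w_+},\qquad p^\pm=p^0\pm w_\pm e_1, \tag{13}$$

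where $w_\pm$ are its two breakpoint gaps divided by $|r_1|\le1$. We add one hat per iteration and maintain the following property.

> Before iteration $t$, the hats added so far have $3t$ kinks, whose parameters $\bar p^1,\dots,\bar p^{3t}$ have norm at most $1/4$ and mutual distances at least $\kappa h_t$.

Under this property, $V_t$ lies in the span of the affine functions and these kinks. All of them are affine on the segment $[x^0,x^{2n}]$, so $\pi^e$ and $\pi^o$ agree on $V_t$.

Consider iteration $t$, and put $h=h_t$ and $\eta=\kappa h/L$. By (10), a union of $9t$ balls of radius $2\kappa h$ cannot cover a ball of radius $1/8$. Hence there is $p$ with $\|p\|\le1/8$ such that $p$ and $p\pm he_1$ are at distance at least $2\kappa h$ from every $\bar p^j$.

**Claim 4.** There is a feasible solution $z_t$ of (PW) of cost zero such that every hat of width at least $h$ satisfies

$$|2\Lambda\nu_t(H)-\sigma_p(H)|\le2\xi\eta/h. \tag{14}$$

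Let $A_{ij}=\Psi((\bar p^i-\bar p^j)/\eta)$ and $d_i=\Psi((p-\bar p^i)/\eta)$. By (11), the symmetric matrix $A$ differs from the identity by at most $\omega$ in the $\ell_1$ operator norm, and $\|d\|_1\le\omega$. Thus $a=A^{-1}d$ exists and $\|a\|_1\le2\omega$. The measure

$$\sigma=\sigma_p-\sum_ja_j\sigma_{\bar p^j}$$

annihilates the affine functions and all earlier kinks. It has total mass zero and total variation at most $2\Lambda$. We can therefore write $\sigma=\Lambda(\mu_1-\mu_2)$ with probability measures $\mu_1,\mu_2$ on $S$.

The probability measure $z=\frac12(\pi^e\otimes\mu_2+\mu_1\otimes\pi^o)$ is supported on $Z$, and

$$2\Lambda\nu_z=\sigma+\Lambda(\pi^e-\pi^o).$$

So $\nu_z$ annihilates $V_t$. By (12), every hat satisfies

$$|2\Lambda\nu_z(H)-\sigma_p(H)|\le2\Lambda\omega+\Lambda/n\le\xi\eta/h .$$

It remains to obtain finite support. The hats of width at least $h$ are uniformly bounded and equicontinuous, so they have a finite net in the uniform norm with precision $\xi\eta/(8\Lambda h)$. By Carathéodory's theorem, there is a finitely supported probability measure $z_t$ on $Z$ whose imbalance agrees with $\nu_z$ on this net and on a basis of $V_t$. Passing from $z$ to $z_t$ adds at most $\xi\eta/h$ to the error. This proves Claim 4.

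Since $c\ge0$, the solution $z_t$ is optimal and $\rho_t=0$.

**Claim 5.** Every admissible hat attaining $\tilde G_t$ has the form (13), with $p^0,p^-,p^+$ within distance $\kappa h$ of $p$, $p-he_1$, $p+he_1$, respectively.

Hats with $r_1=0$ are annihilated by $\sigma_p$. For a hat of the form (13), write $\Psi_i=\Psi((p-p^i)/\eta)$ for $i\in\{-,0,+\}$. Then

$$Q(H):=\frac h\eta|\sigma_p(H)|=\Big|\frac h{w_-}(\Psi_--\Psi_0)+\frac h{w_+}(\Psi_+-\Psi_0)\Big| .$$

Here $w_\pm\ge h$, and $|\Psi_i|\le\xi$ whenever $\|p^i-p\|\ge\kappa h/2$.

The hat with $r=(1,-p')$ and $b=(p_1-h,p_1,p_1+h)$ is admissible and has $Q\ge2-2\xi$. By (14), every maximizer $H$ therefore has $r_1\ne0$ and

$$Q(H)\ge2-6\xi .$$

At most one of its three kink parameters is at distance less than $\kappa h/2$ from $p$. If $p^0$ is not, then $Q(H)\le1+3\xi<2-6\xi$. Hence $\|p^0-p\|<\kappa h/2$, and

$$2-6\xi\le Q(H)\le h/w_-+h/w_++2\xi .$$

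It follows that $h/w_\pm\ge1-8\xi$, so $h\le w_\pm\le(1+16\xi)h=h+\kappa h/2$. This proves Claim 5.

Add one maximizer to the basis. Its three kink parameters are at distance at least $\kappa h$ from the earlier ones and at least $h$ from each other. Their norms are at most $1/8+(1+\kappa)h\le1/4$. Since $h_{t+1}\le h$, the required property holds before iteration $t+1$. The run thus continues indefinitely with $\rho_t=0$. □

**Corollary 3.** For $X=[-1,1]^q$ and all sufficiently small $\theta>0$, the exponent $q$ in Theorem 1 cannot be lowered.

*Proof.* Apply the construction with $h_t=(t+1)^{-1/q}/16$. By (14), each chosen hat has $|\nu_t(H)|\ge\kappa/(2\Lambda L)$, while $G_t\le1$. For $\theta\le\kappa/(2\Lambda L)$ and $h=h_t$, Theorem 1 therefore counts at least $t+1=(16h)^{-q}$ iterations. □

## A Proof of Lemma 1

Choose a smooth function $\tilde\phi$ whose derivative is supported in $[0,1]$ and satisfies $\|\phi'-\tilde\phi'\|_1\le\xi/3$. By (2), replacing $\phi$ with $\tilde\phi$ changes each of the two integrals in the lemma by at most $\xi D(\nu)/3$.

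Let $m=(\ell'-\lambda\ell)/\eta$, so that $m$ is affine and $|m|\le1$ on $X$. Fix a smooth function $\zeta$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$\Phi(y_1,y_2)=\big(\tilde\phi(\lambda y_1+\eta y_2)-\tilde\phi(y_1)\big)\zeta(y_2).$$

Then $\tilde\phi\circ\ell'-\tilde\phi\circ\ell=\Phi(\ell,m)$ on $X$. The function $\Phi$ is supported in $[-2,3]\times[-2,2]$, and $\|\Phi\|_{C^4}\to0$ as $\eta\to0$, uniformly in $\lambda\in[1,1+\eta]$.

Let $v_\alpha=(\cos\alpha,\sin\alpha)$. Fourier inversion in polar coordinates gives

$$\Phi(y)=\int_0^\pi\Phi_\alpha(v_\alpha\cdot y)\,d\alpha,\qquad \Phi_\alpha(u)=\frac1{4\pi^2}\int_{\mathbb R}|k|\,\hat\Phi(kv_\alpha)e^{iku}\,dk .$$

Below, $C$ denotes absolute constants. Since $\Phi$ is supported in a fixed rectangle, integration by parts yields

$$|\hat\Phi(w)|+|\nabla\hat\Phi(w)|\le C\|\Phi\|_{C^4}(1+|w|)^{-4}.$$

Hence $k|k|\hat\Phi(kv_\alpha)$ and its derivative in $k$ have $L^2$ norm at most $C\|\Phi\|_{C^4}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

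$$\|\Phi_\alpha'\|_1\le C\big\|(1+u^2)^{1/2}\Phi_\alpha'(u)\big\|_2\le C\|\Phi\|_{C^4}.$$

Apply (2) to $\Phi_\alpha$ and the affine function $\ell\cos\alpha+m\sin\alpha$, and integrate over $\alpha$. This gives

$$|\nu(\Phi(\ell,m))|\le C\|\Phi\|_{C^4}D(\nu),$$

which is at most $\xi D(\nu)/3$ for sufficiently small $\eta$. □

## B Proof of Lemma 2

Let $\varphi$ be a nonzero real even smooth function supported in $(-1/2,1/2)$. Let $\psi$ be the positive multiple of $(-1)^q(\varphi*\varphi)^{(2q)}$ with $\psi(0)=1$. Its Fourier transform is nonnegative, so $|\psi|\le1$. It is even, it is supported in $(-1,1)$, and it is orthogonal to all polynomials of degree less than $q$.

Let $\chi$ be a smooth probability density with compact support in $(-1,1)^{q-1}$. For $q=1$, integration against $\chi$ is omitted. Define

$$\sigma_p(u)=\iint u(p_1+p'y+\eta v,\ y)\,\psi''(v)\chi(y)\,dv\,dy,\qquad \Psi(w)=\int\psi(w_1+w'y)\chi(y)\,dy .$$

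The measure $\sigma_p$ is supported in $S$ and has total variation $\Lambda=\|\psi''\|_1$. Since $\int\psi''=\int v\psi''=0$, it annihilates affine functions and functions of $y$ alone. The identity

$$\int\max\{0,\beta+\eta v\}\,\psi''(v)\,dv=\eta\,\psi(\beta/\eta)$$

gives the formula for $\sigma_p(k_{\bar p})$. The function $\Psi$ is even and satisfies $|\Psi|\le\Psi(0)=1$.

It remains to prove the decay estimate, for which we may assume $\|w\|\ge3$. If $|w_1|\ge1+\|w'\|$, then $\Psi(w)=0$. This covers $q=1$.

Otherwise the Euclidean norm $R$ of $w'$ is at least a constant multiple of $\|w\|$. Under $\chi$, the variable $w'y/R$ has a smooth density $g$ whose derivatives are bounded uniformly in the direction of $w'$. We have

$$\Psi(w)=\frac1R\int\psi(v)\,g\Big(\frac{v-w_1}R\Big)\,dv .$$

The Taylor polynomial of degree $q-1$ of the second factor at $v=0$ integrates to zero against $\psi$. The remainder is $O(R^{-q})$ on the support of $\psi$. Therefore $|\Psi(w)|=O(R^{-q-1})$, as required. □
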